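# A Faster Randomized Approach to Knapsack Consistency Determination by Canonical Sets and Sparse Interpolation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Babayev, Glover and Ryan reduce the integer knapsack problem to testing the consistency of one equation. They solve the latter problem for all right hand sides in $O(\min(n\alpha_1,\,n+\alpha_1^2))$ operations, where $n$ is the number of variables and $\alpha_1$ is the smallest coefficient. We give a randomized algorithm, whose answers are always correct, that saves a power of $\alpha_1$ whenever $\alpha_1^{\nu}\le n\le\alpha_1$ for a fixed $\nu>0$. Our bounds are on expected time, and they omit a factor $\alpha_1^{o(1)}$ and a polynomial in the bit length of the largest coefficient. For every fixed integer $k\ge2$ the time is $n^k\alpha_1^{-\delta_k}+\alpha_1^{1+(1-\delta_k)/k}$, with $\delta_k>0$. In particular, it is $\alpha_1^{1.497}$ for $n\le\alpha_1^{3/4}$.

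---

The integer knapsack problem asks for the maximum of $\sum c_jx_j$ over nonnegative integer vectors with $\sum a_jx_j\le b$. Babayev, Glover and Ryan [3] aggregate the objective and the constraint into one equation. Each trial value of the objective then gives an instance of the following problem, in which only $\beta$ varies.

**Consistency Problem CP($\beta$).** Decide whether

$$\alpha_1x_1+\dots+\alpha_nx_n=\beta \tag{1}$$

has a solution in nonnegative integers.

The coefficients are positive integers with greatest common divisor 1. We write $m=\alpha_1\ge2$ for the smallest and $\alpha_{\max}$ for the largest. For $0\le i<m$, let $r_i$ be the least $\beta\equiv i \pmod m$ for which (1) is consistent. Since copies of $\alpha_1$ can be added to any solution, these numbers settle every instance.

**Proposition** ([6]; Theorem 2 in [3]). *CP($\beta$) is consistent if and only if $\beta\ge r_{\beta \bmod m}$.*

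In [3] the *residue table* $r_0,\dots,r_{m-1}$ is computed in

$$O(\min(nm,\;n+m^2)) \tag{2}$$

operations. The round robin algorithm of Böcker and Lipták [5] also takes $O(nm)$ operations. Klein [12] reduced the computation to $(\min,+)$-convolution of sequences of length $m$. With the recent algorithms of Alman and Vassilevska Williams [1] or of Chan, Itakura, Ma and Yu [7], this gives time $O(n+m^{2-\varepsilon})$ for a small $\varepsilon>0$ and polynomially bounded coefficients. That route gains nothing from $n$ being much smaller than $m$. Deng, Mao and Zhong [9] obtain time nearly linear in $\alpha_{\max}$, which can be far larger than $m$.

Logarithms are to base 2, and time is measured in bit operations with random access. The notation $O^*$ hides a factor $m^{o(1)}(\log\alpha_{\max})^{O(1)}$. A *Las Vegas* algorithm is a randomized algorithm whose output is always correct.

**Theorem 1.** *For every fixed integer $k\ge2$ there is a $\delta_k>0$ such that a Las Vegas algorithm computes the residue table, with a solution of (1) for each entry, in expected time*

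$$O^*\!\left(n^k m^{-\delta_k}+m^{1+(1-\delta_k)/k}\right). \tag{3}$$

*One can take $\delta_2=0.006$, which gives $O^*(n^2m^{-0.006}+m^{1.497})$.*

**Corollary.** *For every fixed $\nu>0$ there is an $\varepsilon>0$ such that, whenever $n\ge m^\nu$, a Las Vegas algorithm computes the residue table in expected time $O^*(n+\min(nm,m^2)\,m^{-\varepsilon})$.*

We build optimal solutions one item at a time. Extensions by items that occur rarely are enumerated directly. Extensions by the remaining items are handled algebraically, in less time than it takes to list them. Enumeration alone would give $n^k+m^{1+1/k}$, which is no better than $nm$ when $n=m^{1/k}$. Theorem 1 lowers both terms, for every $k$.

Several ingredients come from earlier work. The exchange argument and the doubled items of Section 1 follow [9, 10, 12]. The enumeration is an algorithmic form of the Loomis–Whitney inequality [13], and the division by degree follows [2]. The passage from minimization to equality tests is of a standard kind [8].

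The idea of computing only a sparse set of entries of a product is due to [1]. The strategy of hashing integers into a high-dimensional convolution is that of [7], where it also yields faster $k$-SUM algorithms for odd $k$. We therefore claim no priority for the qualitative part of the auxiliary Theorem 2 below. We prove it in full because we need it for sets of very different sizes, without error, and with explicit constants.

Section 1 reduces the residue table to a sumset membership problem and derives Theorem 1. Section 2 solves that problem. Section 3 verifies the constants and compares the resulting bounds, and Section 4 concludes.

## 1. Reduction of the Consistency Problem to a Sumset Membership Problem

### Defining Canonical Sets

The *items* are the integers in

$$S=\{2^t\alpha_j:\ j\ge2,\ t\ge0,\ 2^t<m\},\qquad |S|\le n\lceil\log m\rceil .$$

The *residue* of a multiset of items is its sum modulo $m$. We order multisets first by sum and then by cardinality. If both agree, we find the smallest item whose multiplicities differ, and the multiset in which it occurs more often comes first. Adding the same multiset to both sides preserves this order.

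The first multiset with residue $i$ is called *canonical*. Its sum is $r_i$. Indeed, every sum of items is a consistent right hand side, and every solution of (1) with $\beta=r_i$ has $x_1=0$.

**Lemma 1.** *Every submultiset of a canonical multiset is canonical. A canonical multiset has no repeated item and has at most $\log m$ items.*

*Proof.* If a submultiset were not canonical, replacing it by the canonical one with the same residue would give an earlier multiset with unchanged residue. This proves the first statement.

Suppose that $s=2^t\alpha_j$ is repeated, so that $\{s,s\}$ is canonical. If $2^{t+1}<m$, then $\{2s\}$ is earlier. Otherwise $2^{t+1}-m$ copies of $\alpha_j$ have the same residue and a smaller sum. Both cases are contradictions.

Finally, the subsets of a canonical set with $j$ items are all canonical, so their residues are distinct. Hence $2^j\le m$. ∎

**Example.** The aggregated equation in [3] has coefficients $41,43,48,115,121,127$. Here $r_{21}=144$, with canonical set $\{48,96\}$. Its subsets are the canonical sets for the residues $0,7,14,21$.

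Let $S_1$ consist of the smallest item in each residue class that contains an item. By Lemma 1, every canonical set is a subset of $S_1$. Call a family of $j$-element subsets of $S_1$ *adequate* if its members have distinct residues and it contains every canonical $j$-set. An adequate family has at most $m$ members. We give two ways of extending such a family.

### Extension by Enumeration

A $(j+1)$-set is *complete* for a family $G$ of $j$-sets if all its $j$-subsets belong to $G$. By Lemma 1, a canonical $(j+1)$-set is complete for every adequate family of $j$-sets. The *link* of a set $Y_0$ in $G$ is $\{Y\setminus Y_0: Y_0\subseteq Y\in G\}$.

**Lemma 2.** *Fix an integer $d\ge1$. Let $G$ consist of $M$ sets of $j$ items each, where $d\le j\le\log m$. A list of $(j+1)$-sets that includes all complete sets can be produced in time $O^*(M^{1+1/d})$.*

*Proof.* First let $j=d$ and use induction on $d$. For $d=1$, list all pairs.

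For $d>1$, let $M_s$ be the number of members of $G$ containing the item $s$, so that $\sum_sM_s=dM$. At most $dM^{1/d}$ items have $M_s>M^{1-1/d}$. Add each of them to every member that does not contain it. This lists all complete sets containing such an item.

For each other item $s$, apply the induction hypothesis to the link of $\{s\}$ and add $s$ to the sets obtained. This suffices, because if $Y$ is complete and $s\in Y$, then $Y\setminus\{s\}$ is complete for the link. Over these items,

$$\sum_s M_s^{1+1/(d-1)}\le dM\cdot M^{1/d}.$$

For $j>d$, apply the case just proved to the link of each $(j-d)$-subset $Y_0$ of a member, and add $Y_0$ to the sets obtained. Each link has at most $M$ members, and their sizes total at most $j^dM=O^*(M)$. ∎

### Extension by Membership Tests

**Sumset Membership Problem (SMP).** Given sets $U,V,Q$ of integers of absolute value at most $W$, where $W\ge2$, determine which $q\in Q$ equal $u+v$ for some $u\in U$ and $v\in V$.

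When $O^*$ is used for SMP, $W$ takes the place of $\alpha_{\max}$. The next theorem is proved in Section 2, and its numerical constant is checked in Section 3.

**Theorem 2.** *For every fixed $\theta>1$ there is a $\delta=\delta(\theta)>0$ such that a Las Vegas algorithm solves SMP with $|U|,|V|,|Q|\le m$ in expected time*

$$O^*\!\left((|U||V|+m^\theta)\,m^{-\delta}\right).$$

*One can take $\delta(3/2)=0.006$.*

**Lemma 3.** *Let $\theta,\delta$ be as in Theorem 2. Let $F$ be an adequate family of $j$-sets, $j\le\log m$, and let $V\subseteq S_1$. In expected time $O^*((|F||V|+m^\theta)m^{-\delta})$ one can list at most $m$ sets of $j+1$ items, including every canonical $(j+1)$-set whose smallest item lies in $V$.*

*Proof.* Let $U$ be the set of sums of members of $F$, and let $Y_u$ be the member with sum $u$. For each residue $i$, find the pair $(u,v)\in U\times V$ with $u+v\equiv i\pmod m$ that minimizes $(u+v,v)$ lexicographically, if there is one. List $Y_u\cup\{v\}$ if $v\notin Y_u$.

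Let $Y$ be a canonical $(j+1)$-set with residue $i$ and smallest item $s\in V$. Then $Y\setminus\{s\}\in F$, so the chosen pair has $u+v=r_i$ and $v\le s$. If $v<s$, the multiset obtained by adding $v$ to $Y_u$ has the same sum and cardinality as $Y$ and precedes it, which is impossible. Thus $v=s$ and $Y_u=Y\setminus\{s\}$, and $Y$ is listed.

It remains to find the minimizing pairs. Write $\bar u=u\bmod m$. Let $\iota(v)\in\{0,\dots,m-1\}$ be the rank of $v$ in $V$, and put $a(u)=mu$ and $b(v)=mv+\iota(v)$. For $0\le i<2m$ and $t\ge0$, define

$$M_t(i)=\min\{\lfloor a(u)/2^t\rfloor+\lfloor b(v)/2^t\rfloor:\ \bar u+\bar v=i\}.$$

For $i<m$, the smaller of $M_0(i)$ and $M_0(i+m)$ encodes the required $u+v$ and $v$.

Start with the least $t$ for which $2^t$ exceeds all $a(u)$ and $b(v)$. Then $M_t(i)$ is $0$ or $\infty$. For each smaller $t$, either $M_{t+1}(i)=M_t(i)=\infty$ or $M_t(i)-2M_{t+1}(i)\in\{0,1,2\}$. So at most three values $y$ need to be tested for each $t$ and $i$. A value $y$ is attained exactly when $2my+i\in U_t+V_t$, where

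$$U_t=\{2m\lfloor a(u)/2^t\rfloor+\bar u: u\in U\},\qquad V_t=\{2m\lfloor b(v)/2^t\rfloor+\bar v: v\in V\}.$$

Each of the $O(\log\alpha_{\max})$ values of $t$ therefore needs at most six instances of SMP with $|Q|\le m$ and $\log W=O(\log\alpha_{\max})$. ∎

### Computing the Residue Table

Fix $k\ge2$ and put

$$\theta=1+\frac1k,\qquad \delta=\delta_k=\min\Big(\delta(\theta),\frac1{k+1}\Big),\qquad \Delta=m^{(k-1)(1-\delta)/k}.$$

**Residue Table Algorithm.**

*Step 1.* Set $F_0=\{\emptyset\}$, $F_1=\{\{s\}:s\in S_1\}$ and $j=1$.

*Step 2.* If $j+1>\log m$, go to Step 5.

*Step 3.* Form a list of $(j+1)$-sets by the applicable rule.

- (a) If $j<k$, apply Lemma 3 to $F_j$ with $V=S_1$.
- (b) If $j=k$, call an item *heavy* if it lies in more than $\Delta$ members of $F_k$. Apply Lemma 3 with $V$ the set of heavy items. For each other item $s$, apply Lemma 2 with $d=k-1$ to the link of $\{s\}$, and add $s$ to each set obtained.
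- (c) If $j>k$, apply Lemma 2 to $F_j$ with $d=k+1$.

*Step 4.* For each residue, keep only the listed set that is first in our order. Call the resulting family $F_{j+1}$, increase $j$ by 1, and return to Step 2.

*Step 5.* For each residue $i$, output a member of $\bigcup_jF_j$ with residue $i$ and least sum.

*Proof of Theorem 1.* The family $F_1$ is adequate. Suppose that $F_j$ is adequate, and let $Y$ be a canonical $(j+1)$-set with smallest item $s$. Under rules (a) and (c), $Y$ is listed by Lemmas 3 and 2, respectively. Under rule (b), it is listed by Lemma 3 if $s$ is heavy. Otherwise it is listed because $Y\setminus\{s\}$ is complete for the link of $\{s\}$.

Step 4 keeps $Y$, so $F_{j+1}$ is adequate. By Lemma 1, every canonical set is available in Step 5. The output sets therefore have sums $r_i$, and writing each item as $2^t\alpha_j$ turns them into solutions of (1).

There are at most $\log m$ iterations. Under rule (a) we have $|F_j||S_1|\le|S|^k$, so the cost is $O^*(n^km^{-\delta}+m^{\theta-\delta})$.

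Under rule (b) there are at most $km/\Delta$ heavy items. Their cost is

$$O^*\big((m^2/\Delta+m^\theta)\,m^{-\delta}\big)=O^*\big(m^{1+(1-\delta)/k}\big).$$

The other items have links of size at most $\Delta$ and of total size at most $km$. Their cost is

$$O^*\big(m\Delta^{1/(k-1)}\big)=O^*\big(m^{1+(1-\delta)/k}\big).$$

Rule (c) costs $O^*(m^{1+1/(k+1)})$, which is within (3) because $\delta\le1/(k+1)$. Step 1 costs $O^*(n)$, also within (3). ∎

*Proof of the Corollary.* If $n>m$, keep only the smallest coefficient in each residue class. This does not change the table, and Theorem 1 with $k=2$ applies to the at most $m$ coefficients that remain.

If $m^\nu\le n\le m$, let $k\ge2$ be least with $n^k\ge m$. Then $n^{k-1}\le m$ and $m^{1/k}\le n$, so (3) is $O^*(nm^{1-\delta_k/k})$. Only the finitely many values $k\le\max(2,\lceil1/\nu\rceil)$ occur. ∎

## 2. Solving the Sumset Membership Problem

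We reduce the integers modulo a prime and represent residues by nonnegative integer vectors. The membership tests then concern a sparse set of coefficients of a product of two polynomials. These coefficients can be recovered from the values of the product at comparatively few points. Throughout, $m$ is assumed large, since bounded $m$ can be handled by trying all pairs.

### Choosing the Vectors

Write $|x|$ for the coordinate sum of $x\in\mathbb Z_+^L$, and put

$$\gamma(s)=(1+s)\log(1+s)-s\log s,\qquad\gamma(0)=0.$$

This function is strictly increasing and concave. Summing $(s/(1+s))^{|x|}$ over $\mathbb Z_+^L$ gives $(1+s)^L$, and hence

$$\#\{x\in\mathbb Z_+^L:|x|\le sL\}\le2^{\gamma(s)L}. \tag{4}$$

Let $w_j=\binom{2j}{j}4^{-j}$. The generating function of this sequence is $(1-t)^{-1/2}$. Squaring it shows that

$$\sum_{j=0}^{a}w_jw_{a-j}=1\qquad(a\ge0). \tag{5}$$

For $\mu>0$, put $\rho=\mu/(1+\mu)$ and $\pi_j=(1+\mu)^{-1/2}w_j\rho^j$. The $\pi_j$ form a probability distribution with mean $\mu/2$ and entropy

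$$h=\gamma(\mu)/2+\xi,\qquad\text{where}\quad\xi=\sum_j\pi_j\log(1/w_j). \tag{6}$$

Call a rational pair $(\mu,\tau)$ *admissible* for $\theta$ if

$$0<\tau\le\mu/2\qquad\text{and}\qquad\gamma(\mu)/\theta+\gamma(\tau)\le h. \tag{7}$$

**Lemma 4.** *Every $\theta>1$ has an admissible pair.*

*Proof.* From $w_{j+1}/w_j=(2j+1)/(2j+2)$, induction gives $w_j^2\le1/(j+1)$. Thus

$$\sum_j\pi_jw_j\le(1+\mu)^{-1/2}\sum_j\frac{\rho^j}{j+1}\le\frac{1+\ln(1+\mu)}{\sqrt{1+\mu}} .$$

By Jensen's inequality, $\xi\ge\frac12\log\mu-O(\log\log\mu)$ as $\mu\to\infty$. Also $\gamma(\mu)=\log\mu+O(1)$. Therefore $h-\gamma(\mu)/\theta\to\infty$, and $(\mu,1)$ is admissible for every large integer $\mu$. ∎

Fix an admissible pair. We shall prove Theorem 2 with

$$\delta=\theta\left(1-\frac{\gamma(\mu-\tau)}{\gamma(\mu)}\right)>0. \tag{8}$$

Put $L=\lceil\theta\log m/\gamma(\mu)\rceil$ and $T=2^{\gamma(\mu-\tau)L}$. Then $2^{\gamma(\mu)L}=\Theta(m^\theta)$ and $T=\Theta(m^{\theta-\delta})$.

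Let $X\subset\mathbb Z_+^L$ consist of the vectors with exactly $\lfloor\pi_jL\rfloor$ coordinates equal to $j$ for each $j\ge1$, and all other coordinates zero. Its members have a common coordinate sum $\ell\le\mu L/2$. Since $\pi_j$ decays geometrically, only $O(\log L)$ coordinate values occur, and Stirling's formula gives $|X|=2^{(h+o(1))L}$.

The product $\prod_iw_{x_i}$ has the same value $\omega\ge2^{-\xi L}$ for all $x\in X$. By (5), for every $z\in\mathbb Z_+^L$,

$$\sum_{x,y\in\mathbb Z_+^L,\ x+y=z}\ \prod_iw_{x_i}w_{y_i}=1.$$

Consequently $z$ has at most

$$D=\omega^{-2}\le2^{2\xi L} \tag{9}$$

decompositions $z=x+y$ with $x,y\in X$.

In what follows, $p$ is a prime with $4|X|\le p\le8|X|$. For large $m$ we have $p>\ell$. By (4) and (7),

$$p\le8\cdot2^{\gamma(\mu/2)L}\le8T,\qquad m/p\le2^{(-\gamma(\tau)+o(1))L}. \tag{10}$$

The function $\gamma(\mu-s)+\gamma(s)$ is concave and symmetric about $\mu/2$, so it is nondecreasing on $[0,\tau]$. With (10), this gives

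$$\frac mp\,2^{(\gamma(\mu-s)+\gamma(s))L}=O^*(T)\qquad(0\le s\le\tau). \tag{11}$$

In particular $m^{1+\theta}/p=O^*(T)$.

### Computing Selected Coefficients

For $Z\subset\mathbb Z_+^L$, let $Z^{\downarrow}$ be the set of nonnegative integer vectors lying coordinatewise below some member of $Z$. Write $(f*g)(z)=\sum_{x+y=z}f(x)g(y)$. The next lemma is a multiset form of trimmed Möbius inversion [4]; see also [11].

**Lemma 5.** *Let $f,g$ be integer-valued functions supported on vectors of sum $\ell$, and let all members of $Z$ have sum $2\ell$. Given $f$ and $g$ on $Z^\downarrow$, one can compute $f*g$ on $Z$ with $|Z^\downarrow|(L+\ell)^{O(1)}$ arithmetic operations. The bit lengths are polynomial in $L$, $\ell$ and the bit lengths of the values of $f$ and $g$.*

*Proof.* Define a polynomial in $e=(e_1,\dots,e_L)$ by

$$P_f(e)=\sum_xf(x)\prod_ie_i(e_i-1)\cdots(e_i-x_i+1), \tag{12}$$

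and define $P_g$ likewise. At a point $e\in\mathbb Z_+^L$, only terms with $x\le e$ contribute. The product $P_fP_g$ has degree at most $2\ell$. For $|z|=2\ell$, its coefficient of $e^z$ is $(f*g)(z)$.

Take $z_i$ forward differences in the variable $e_i$, for every $i$. This sends $e^z$ to $\prod_iz_i!$. It annihilates every other monomial of degree at most $2\ell$, because such a monomial has degree less than $z_i$ in some $e_i$. Hence

$$(f*g)(z)=\frac1{\prod_iz_i!}\sum_{0\le e\le z}P_f(e)P_g(e)\prod_i(-1)^{z_i-e_i}\binom{z_i}{e_i}. \tag{13}$$

The sums in (12) and (13) are both transforms of the form

$$\psi\ \longmapsto\ \Big(e\mapsto\sum_{0\le x\le e}\psi(x)\prod_iK(e_i,x_i)\Big).$$

Such a transform can be applied one coordinate at a time. In each of the $L$ passes, the new entry at $e$ depends on at most $2\ell+1$ old entries, all at vectors below $e$. The computation therefore stays inside $Z^\downarrow$. The multipliers $K(e_i,x_i)$ have $O(\ell\log(\ell+2))$ bits, which gives the bound on bit lengths. ∎

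### Listing Solutions Modulo a Prime

Let $A,B,C\subseteq\mathbb Z_p$ with $|C|\le m$. Suppose that each $c\in C$ has at most $\kappa$ representations $c=a+b$ with $a\in A$ and $b\in B$, where $\kappa\ge1$. Let $\eta$ be the largest of $1,\frac12,\frac14,\dots$ that does not exceed $p/(4D\kappa)$.

**Procedure L.**

*Step 1.* Choose $\sigma,\sigma',\varphi_1,\dots,\varphi_L\in\mathbb Z_p$ uniformly and independently, and put $\varphi(x)=\sum_i\varphi_ix_i$. Form $B'$ by keeping each member of $B$ independently with probability $\eta$.

*Step 2.* Generate $Z=\{z\in\mathbb Z_+^L:|z|=2\ell,\ \sigma+\sigma'+\varphi(z)\in C\}$ and $Z^\downarrow$.

*Step 3.* Let $f$ be the indicator of $\{x\in X:\sigma+\varphi(x)\in A\}$, and let $g$ be the indicator of $\{y\in X:\sigma'+\varphi(y)\in B'\}$. Put $f_1(x)=f(x)\cdot((\sigma+\varphi(x))\bmod p)$. Compute $f*g$ and $f_1*g$ on $Z$ by Lemma 5.

*Step 4.* For each $z\in Z$ with $(f*g)(z)=1$, report the pair $a=(f_1*g)(z)$ and $b=\sigma+\sigma'+\varphi(z)-a$.

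**Lemma 6.** *Procedure L takes expected time $O^*(T)$. It reports only pairs $(a,b)\in A\times B$ with $a+b\in C$, and it reports any given such pair with probability at least $\eta/256$.*

*Proof.* If $(f*g)(z)=1$, exactly one decomposition $z=x+y$ contributes. The reported pair is then $(\sigma+\varphi(x),\sigma'+\varphi(y))$, which is valid.

*Probability of reporting a pair.* Fix $(a,b)\in A\times B$ with $c=a+b\in C$. For $x,y\in X$, condition on

$$\sigma+\varphi(x)=a,\qquad\sigma'+\varphi(y)=b,\qquad b\in B'. \tag{14}$$

This event has probability $\eta/p^2$, and it leaves the $\varphi_i$ uniform and independent. Since $p>\ell$, the value $\varphi(x'-x)$ is then uniform for every $x'\in X\setminus\{x\}$, and likewise for $y$. Consider three failures.

1. Some $x'\in X\setminus\{x\}$ has $\varphi(x')=\varphi(x)$.
2. Some $y'\in X\setminus\{y\}$ has $\varphi(y')=\varphi(y)$.
3. There are another decomposition $x'+y'=x+y$ with $x',y'\in X$, and another representation $c=a'+b'$, such that $\varphi(x'-x)=a'-a$ and $b'\in B'$.

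The first two each have conditional probability at most $|X|/p\le1/4$. In the third, $b'\ne b$, so by (9) its conditional probability is at most $D\kappa\eta/p\le1/4$.

Suppose that (14) holds and no failure occurs. Then $x+y\in Z$. Any second contribution to $(f*g)(x+y)$ would give either $(a,b)$ again or another representation of $c$. These are excluded by failures 1 and 3, so $(a,b)$ is reported.

The absence of failures 1 and 2 also makes these successful events disjoint for different $(x,y)$. Their total probability is at least $|X|^2\eta/(4p^2)\ge\eta/256$.

*Size of $Z^\downarrow$.* Consider the vectors $e$ with $|e|=2\ell-t$, and put $s=t/L$. By (4) there are at most $2^{\gamma(\mu-s)L}$ of them. For $s\ge\tau$ this is at most $T$.

For $s<\tau$, each such $e$ lies below at most $2^{\gamma(s)L}$ vectors of sum $2\ell$. Each of those belongs to $Z$ with probability $|C|/p\le m/p$. By (11), the expected number of such $e$ in $Z^\downarrow$ is $O^*(T)$. Summing over the $2\ell+1$ values of $t$ shows that the expected size of $Z^\downarrow$ is $O^*(T)$.

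*Generating $Z$.* Search the tree of prefixes of vectors of sum $2\ell$, stopping at a prefix as soon as it has at most $p$ completions. The number of completions is a binomial coefficient. Prefixes of equal length have disjoint sets of completions, so at most $L\,2^{\gamma(\mu)L}/p$ prefixes are expanded. Each has at most $2\ell+1$ children. Hence the search stops at $O^*(m^\theta/p)$ prefixes.

For each suffix length and suffix sum admitting at most $p$ suffixes, tabulate those suffixes, sorted by their contribution to $\varphi$. There are $O(L^2)$ tables. For each stopping prefix and each $c\in C$, one lookup returns all completions $z$ with $\sigma+\sigma'+\varphi(z)=c$. The total time is $O^*(p+m^{1+\theta}/p+|Z|)$, whose expectation is $O^*(T)$.

Finally, $Z^\downarrow$ is generated from $Z$ by a search that decreases one coordinate at a time and discards duplicates. This search and Steps 3 and 4 take time $O^*(|Z^\downarrow|)$. ∎

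### From Congruences to Equations

Assume for now that $|U||V|\le m^\theta$. Let $\mathcal P$ be the set of primes in $[4|X|,8|X|]$. It can be found by a sieve in time $O^*(T)$, and $|\mathcal P|=\Omega(|X|/L)$ by Chebyshev's bound.

A nonzero integer $u+v-q$ has at most $\log(3W)$ prime divisors. Thus, for fixed $q$ and uniform $p\in\mathcal P$, the expected number of pairs with $u+v\equiv q\pmod p$ but $u+v\ne q$ is at most

$$\lambda=m^\theta\log(3W)/|\mathcal P|.$$

Put $\kappa=\lceil2\lambda\rceil+1=O^*(m^\theta/p)$. By (6) and (9),

$$D\kappa/p=O^*\big(2^{(2\xi+\gamma(\mu)-2h)L}\big)=O^*(1),\qquad\text{so}\qquad1/\eta=O^*(1). \tag{15}$$

This cancellation is the reason for the choice of the distribution $\pi$.

**Procedure M.** Repeat the following round until every $q\in Q$ is decided.

*Step 1.* Choose $t\in\{0,\dots,\lceil\log m\rceil\}$ and $p\in\mathcal P$ uniformly and independently. Form $V'$ by keeping each member of $V$ independently with probability $2^{-t}$.

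*Step 2.* By one integer cyclic convolution of length $p$, count for each undecided $q$ the pairs in $U\times V'$ with $u+v\equiv q\pmod p$. Let $Q'$ consist of those $q$ whose count is at most $\kappa$.

*Step 3.* Let $A,B,C$ be the sets of residues of $U,V',Q'$ modulo $p$. Repeat Procedure L, expanding each newly reported pair of residues into the corresponding pairs in $U\times V'$. Stop when, for every $q\in Q'$, the number of pairs found equals the count from Step 2.

*Step 4.* For $q\in Q'$, answer "yes" if some pair found satisfies $u+v=q$. Answer "no" if none does and $t=0$. Otherwise leave $q$ undecided.

*Proof of Theorem 2.* A "yes" comes with a representation. A "no" is given only when $V'=V$ and every pair whose sum is congruent to $q$ has been examined. So all answers are correct.

Step 3 must find at most $m\kappa$ pairs of residues. By Lemma 6 and (15), the expected number of calls to Procedure L is $O(\eta^{-1}\log(m\kappa))=O^*(1)$. The calls are independent and identically distributed, so by Wald's identity their expected total cost is $O^*(T)$. The rest of the round costs $O^*(p+m\kappa)$, which is $O^*(T)$ by (10) and (11).

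We next show that a round decides any given $q$ with probability $\Omega(1/\log m)$. If $q\notin U+V$, then given $t=0$, Markov's inequality puts $q$ in $Q'$ with probability at least $1/2$.

Otherwise $q$ has $R$ representations, $1\le R\le m$, and they use distinct members of $V$. Consider the value of $t$ with $R\le2^t<2R$. Exactly one representation survives in $U\times V'$ with probability

$$R2^{-t}(1-2^{-t})^{R-1}\ge1/6.$$

Given this, $q\in Q'$ with probability at least $1/2$, again by Markov's inequality, and then the answer "yes" is found.

The expected number of rounds is therefore $O(\log^2m)$, and the expected time is $O^*(m^{\theta-\delta})$.

If $|U||V|>m^\theta$, divide $U$ into $O(|U||V|/m^\theta)$ groups of at most $\lfloor m^\theta/|V|\rfloor$ members and treat each group separately. This gives the stated bound. The value $\delta(3/2)=0.006$ follows from the first row of Table I below. ∎

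## 3. Comparative Study of Computational Efficiency

### Explicit Parameters

Since $w_{j-1}/w_j=2j/(2j-1)$, the constant in (6) can be written as a series of positive terms:

$$\xi=\sum_{j\ge1}(1-\pi_0-\dots-\pi_{j-1})\log\frac{2j}{2j-1}.$$

The second condition in (7) says that $\xi$ is at least

$$\xi_0=\gamma(\mu)/\theta+\gamma(\tau)-\gamma(\mu)/2 .$$

Table I gives admissible pairs. In every row, the first twelve terms of the series already exceed the listed lower bound for $\xi$. The last column comes from (8).

**Table I. Admissible parameters**

| $\theta$ | $\mu$ | $\tau$ | $\xi>$ | $\xi_0<$ | $\delta>$ |
|---|---|---|---|---|---|
| 1.5 | 4 | 0.046 | 0.8759 | 0.8739 | 0.006 |
| 1.6 | 2 | 0.038 | 0.5807 | 0.5795 | 0.013 |
| 1.8 | 0.6 | 0.022 | 0.2415 | 0.2381 | 0.037 |
| 2 | 0.16 | 0.009 | 0.0748 | 0.0743 | 0.077 |

For the first row, $\gamma(4)=3.6096\ldots$, $\gamma(0.046)=0.2722\ldots$ and $\gamma(3.954)=3.5947\ldots$, so $\delta=0.0061\ldots$.

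### The Resulting Exponents

Table II gives the exponent of $m$ in the running time when $n=m^\nu$. The column "Enumeration only" refers to the algorithm of Section 1 with $k=2$ and $\delta=0$, where SMP is solved by trying all pairs.

**Table II. Exponents for computing the residue table**

| $\nu$ | Bound (2) | Enumeration only | This article |
|---|---|---|---|
| 0.5 | 1.5 | 1.5 | 1.494 |
| 0.75 | 1.75 | 1.5 | 1.497 |
| 0.8 | 1.8 | 1.6 | 1.587 |
| 0.9 | 1.9 | 1.8 | 1.763 |
| 1 | 2 | 2 | 1.923 |

The second row is Theorem 1 with $k=2$. For the first row, use rule (a) also at $j=2$, where $|F_2||S_1|=O^*(m^{3/2})$. For the last three rows, use $\theta=2\nu$ from Table I in the iteration $j=1$, and leave the later iterations unchanged.

When $n$ is close to $m$, Klein's reduction [12] combined with [1, 7] already improves on (2), and we claim no advantage over that route there. For $n\le m^{3/4}$, matching our bound by that route would require a general $(\min,+)$-convolution algorithm with exponent below $3/2$. We know of no such algorithm.

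## 4. Concluding Remarks

The Residue Table Algorithm can replace the table computation in the knapsack method of [3]. Each trial value of the objective is then tested by one comparison, as before. The same bounds hold for the Frobenius number, which equals $\max_ir_i-m$ [6].

The gain over (2) is a power of $m$ when $m^\nu\le n\le m$ for a fixed $\nu>0$ and the coefficients have $m^{o(1)}$ bits. The saving in the exponent is small at $n=m^{1/k}$, and the values of $\delta_k$ we obtain decrease rapidly with $k$. The result is asymptotic, and we make no claim of practical speed. We do not know whether the bounds can be attained deterministically, or whether time $O^*(mn^{1-\varepsilon})$ is possible for all $n\le m$ with a single $\varepsilon>0$.
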